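# Lower Bounds for Randomised Policy Iteration with Strictly Improving Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Howard's Policy Iteration (HPI) solves a Markov Decision Problem (MDP) by repeatedly switching every improvable state to an improving action. Taraviya and Kalyanakrishnan [2019] showed that if these actions are drawn uniformly at random, $(O(\sqrt{k\log k}))^n$ iterations suffice on $n$-state, $k$-action MDPs. Their algorithm treats some actions that tie with the current one as improving. We ask how far such a bound can be lowered under the usual definition, by which an improving action must be strictly better. Our results are for this definition.

We construct MDPs on which HPI takes at least $\lfloor (k-1)/2\rfloor^{\lfloor (n-7)/9\rfloor}-1$ iterations *however* the improving actions are selected: at random, greedily, or with full knowledge of the MDP. We also show that random selection takes $(O(\sqrt{k}))^n$ expected iterations, on MDPs and on the wider class of monotone dynamic programs. For the wider class, we give a matching lower bound of $(\Omega(\sqrt k))^{n-O(k)}$, again for every way of selecting actions. Both constructions rely on exact ties, and neither applies to the variant that also samples tied actions.

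## 1 Introduction

A Markov Decision Problem (MDP) [Puterman, 1994] models an agent that acts repeatedly under uncertainty. It has a set $S$ of $n$ states and a set $A=\{0,1,\dots,k-1\}$ of actions. Taking $a$ at $s$ leads to $s'$ with probability $P(s,a,s')$ and earns a reward $R(s,a,s')$. A *policy* $\pi:S\to A$ fixes an action at each state. Its *value* $V^\pi(s)$ is the expected sum of rewards from $s$, discounted by a factor $\gamma\in[0,1)$ per step. The planning problem is to find a policy that maximises all the values at once.

Policy Iteration (PI) [Howard, 1960] solves this problem by local search. We study bounds on its number of iterations that depend only on $n$ and $k$. For Howard's PI (HPI), which switches every improvable state, the general upper bound is $O(k^n/n)$ [Mansour and Singh, 1999]. Taraviya and Kalyanakrishnan [2019] found that choosing the new actions at random brings the base of the exponential down from $k$ to $O(\sqrt{k\log k})$. One might expect randomisation to achieve much more: with a single state, it reduces $k-1$ iterations to $O(\log k)$.

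We show that if only strictly improving switches are made, the base remains polynomial in $k$. On MDPs it is at least of order $k^{1/9}$. On monotone dynamic programs, which retain the Policy Improvement Theorem but drop linearity, it is exactly of order $\sqrt k$. Our lower bounds hold for every run of HPI from the initial policy, so no other method of selecting actions escapes them.

Section 2 fixes definitions, and Section 3 places our results among earlier ones. We prove the upper bounds in Section 4 and the lower bounds in Sections 5 and 6. Section 7 discusses the remaining gaps.

## 2 Policy Iteration

For $v,v'\in\mathbb R^S$, let
$$\operatorname{rise}(v,v')=\max\Big(0,\ \max_{s\in S}\,(v'(s)-v(s))\Big).$$
An MDP defines maps $Q_{s,a}(v)=\sum_{s'}P(s,a,s')(R(s,a,s')+\gamma v(s'))$, which satisfy
$$Q_{s,a}(v')-Q_{s,a}(v)\le\gamma\operatorname{rise}(v,v')\quad\text{for all }v,v'.\tag{1}$$
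We call any family of maps $Q_{s,a}:\mathbb R^S\to\mathbb R$ that satisfies (1) for some $\gamma\in[0,1)$ a *monotone dynamic program*. This is the monotone contraction model of Denardo [1967]. For each policy $\pi$, the operator $v\mapsto(Q_{s,\pi(s)}(v))_{s\in S}$ is a monotone contraction, and $V^\pi$ is its unique fixed point.

The *gain* of action $a$ at state $s$ is $G^\pi(s,a)=Q_{s,a}(V^\pi)-V^\pi(s)$. The *improving* and the *tied* actions at $s$ are, respectively,
$$T^\pi(s)=\{a: G^\pi(s,a)>0\},\qquad E^\pi(s)=\{a:G^\pi(s,a)=0\}.$$
By uniqueness of fixed points, $V^{\pi'}=V^\pi$ if and only if $\pi'(s)\in E^\pi(s)$ for all $s$.

A state $s$ is *improvable* if $T^\pi(s)\neq\emptyset$. Let $I(\pi)$ be the set of policies obtained from $\pi$ by switching one or more improvable states to improving actions. Let $H(\pi)\subseteq I(\pi)$ contain those in which all improvable states are switched.

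**Theorem 1** (Policy Improvement). *If $I(\pi)=\emptyset$, then $V^{\pi}\ge V^{\pi'}$ for every policy $\pi'$. If $\pi'\in I(\pi)$, then $V^{\pi'}\ge V^\pi$ and $V^{\pi'}\ne V^\pi$.*

*Proof.* We recall the standard argument. Apply the operator of $\pi'$ repeatedly to $V^\pi$. In the first case, the first application raises no coordinate. In the second, it lowers none and raises at least one. By monotonicity, the iterates continue in the same direction, and they converge to $V^{\pi'}$. □

An *iteration* of PI replaces $\pi$ by a member of $I(\pi)$. A *run of HPI* is any sequence of iterations that always picks from $H(\pi)$ and continues until no state is improvable. We consider two randomised variants: HPI-R picks uniformly from $H(\pi)$, and RPI-UIP picks uniformly from $I(\pi)$.

Our definition of $T^\pi$ is that of Mansour and Singh [1999] and Ashutosh *et al.* [2020]. Taraviya and Kalyanakrishnan [2019] additionally include tied actions $a<\pi(s)$. The definitions agree whenever the current action is the only tied one. Throughout, HPI-R and RPI-UIP refer to the strict definition unless we say otherwise.

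## 3 Related Work and Contributions

**Upper bounds.** Mansour and Singh [1999] introduced the method of counting the policies that an iteration skips. Taraviya and Kalyanakrishnan [2019] combined it with a bijection between policies and the sequences $(|T^\pi(s)|)_{s\in S}$, which holds under their tie rule. Such a bijection is also known for unique sink orientations of grids [Gärtner *et al.*, 2008]. With their rule, they obtained $(O(\sqrt{k\log k}))^n$ for both RPI-UIP and HPI-R. For a randomised variant that switches one state at a time, Kalyanakrishnan *et al.* [2016] proved a bound of $(2+\ln(k-1))^n$.

**Lower bounds in terms of $n$.** Building on Friedmann's [2009] construction for games, Fearnley [2010] proved an exponential lower bound for HPI with greedy action selection. Hollanders *et al.* [2012] extended it to discounted MDPs. Friedmann *et al.* [2011] gave subexponential lower bounds for randomised single-switch rules. Recently, Zhong and Ye [2026] showed that HPI can take $2^{\Omega(n)}$ iterations on deterministic 2-action MDPs. Two actions leave nothing to select, so their bound also applies to HPI-R.

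**Lower bounds in terms of $k$.** The closest work to ours is by Ashutosh *et al.* [2020]. They prove $\Omega(n\log k)$ for HPI-R, and $\Omega(2^n\log k)$ for a single-switch variant with random actions. They also prove $\Omega(k^{n/2})$ for a deterministic variant designed to be slow. We know of no published lower bound for HPI-R whose base grows with $k$.

**Our contributions.** We prove three results for strictly improving switches.

1. There are MDPs on which every run of HPI from a given policy takes roughly $(k/2)^{n/9}$ iterations or more (Theorem 12). The worst case of HPI-R is therefore $k^{\Theta(n)}$ for $k\ge5$ and large $n$.
2. HPI-R and RPI-UIP take $(O(\sqrt k))^n$ expected iterations on every monotone dynamic program (Theorem 6).
3. There are monotone dynamic programs on which every run of HPI from a given policy takes $(\Omega(\sqrt k))^{n-O(k)}$ iterations (Theorem 17). On this class, uniform selection is thus optimal for HPI up to a constant factor in the base.

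Our MDPs use nearly closed cycles to turn small gains into large increases in value, a device due to Friedmann and Fearnley. They also contain copies of a counter that take turns, as do those of Zhong and Ye. The new ingredient is the use of ties to erase the algorithm's choices.

## 4 Upper Bounds

When there are ties, many policies can share the sequence $(|T^\pi(s)|)_{s\in S}$. The following lemma takes the place of the bijection. Everything in this section holds for arbitrary monotone dynamic programs.

**Lemma 2.** *Suppose that $s$ maximises $V^{\pi'}-V^\pi$, and that the maximum is positive. Then $T^{\pi'}(s)\cup E^{\pi'}(s)\subseteq T^\pi(s)$.*

*Proof.* Let $D>0$ be the maximum. By (1), $G^{\pi'}(s,a)-G^\pi(s,a)\le\gamma D-D<0$ for every $a$. □

We count skipped policies as Mansour and Singh do, but give them unequal weights.

**Definition 3.** *Let $X(\pi)=\prod_s(|T^\pi(s)|+1)$ and $Y(\pi)=\prod_s|E^\pi(s)|$. The weight of $\pi$ is $w(\pi)=(X(\pi)Y(\pi))^{-1/2}$.*

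Note that $k^{-n}\le w(\pi)\le1$. Exactly $Y(\pi)$ policies have the value function $V^\pi$, and they all have the same weight.

**Lemma 4.** *The total weight of all policies is at most $(4k)^{n/2}$.*

*Proof.* Write $x_s=|T^\pi(s)|$ and $e_s=|E^\pi(s)|$. Associate with $V^\pi$ the box
$$\prod_{s\in S}\big[\sqrt{x_s},\sqrt{x_s+e_s}\,\big)\subseteq[0,\sqrt k]^n.$$
By Lemma 2, distinct value functions have disjoint boxes. Since $x_s+e_s\le e_s(x_s+1)$,
$$\sqrt{x_s+e_s}-\sqrt{x_s}\ \ge\ \frac{e_s}{2\sqrt{x_s+e_s}}\ \ge\ \frac12\sqrt{\frac{e_s}{x_s+1}}.$$
The policies with value function $V^\pi$ have total weight $\sqrt{Y(\pi)/X(\pi)}$, which is therefore at most $2^n$ times the volume of the box. The volumes sum to at most $k^{n/2}$. □

Let $\Sigma(\pi)=\sum_sV^\pi(s)$. For $\pi'\in I(\pi)$, let $\operatorname{skip}(\pi,\pi')$ be the total weight of the policies $\pi''$ with $\Sigma(\pi)<\Sigma(\pi'')\le\Sigma(\pi')$. Put $\Lambda=1+2n\ln k$.

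**Lemma 5.** *If $\pi'$ is drawn uniformly from a non-empty set $J\subseteq I(\pi)$, then*
$$\mathbb E\big[\,2\ln\operatorname{skip}(\pi,\pi')+\ln X(\pi')\,\big]\ge\ln(|J|/\Lambda).$$

*Proof.* List $J$ as $\pi_1,\pi_2,\dots$ in non-decreasing order of $\Sigma$. Write $w_i=w(\pi_i)$ and $W_i=w_1+\dots+w_i$.

By Theorem 1, $\operatorname{skip}(\pi,\pi_i)$ counts $\pi_1,\dots,\pi_i$, so it is at least $W_i$. It also counts all policies with the same values as $\pi_i$, so it is at least $Y(\pi_i)w_i=1/(X(\pi_i)w_i)$. Multiplying these bounds gives
$$\operatorname{skip}(\pi,\pi_i)^2X(\pi_i)\ge W_i/w_i.$$
Moreover,
$$\sum_i\frac{w_i}{W_i}\le1+\sum_{i\ge2}\ln\frac{W_i}{W_{i-1}}\le1+\ln k^{2n}=\Lambda.$$
By concavity of the logarithm, the average of $\ln(w_i/W_i)$ is at most $\ln(\Lambda/|J|)$. □

**Theorem 6.** *On every monotone dynamic program, the expected number of iterations is at most $\sqrt\Lambda\,(8k)^{n/2}$ for HPI-R, and at most $\sqrt{2\Lambda}\,(4k)^{n/2}$ for RPI-UIP.*

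*Proof.* At a non-optimal policy $\pi$, each algorithm draws from at least $X(\pi)/\beta$ policies, where $\beta=2^n$ for HPI-R and $\beta=2$ for RPI-UIP. Lemma 5 and the inequality $y\ge1+\ln y$ give
$$\mathbb E\Big[\sqrt{\beta\Lambda}\,\operatorname{skip}(\pi,\pi')\Big]\ge1+\tfrac12\ln X(\pi)-\tfrac12\,\mathbb E\ln X(\pi').$$
Sum this inequality over the iterations, of which there are fewer than $k^n$, and take expectations. No policy is skipped twice, so the left side totals at most $\sqrt{\beta\Lambda}\,(4k)^{n/2}$ by Lemma 4. On the right, the logarithms telescope to a non-negative quantity, since $X=1$ at an optimal policy. □

## 5 Lower Bound for MDPs

By Lemma 2, the sequence $(|T^\pi(s)|)_{s\in S}$ never repeats along a run. A run of length $k^{\Omega(n)}$ must therefore keep offering large sets of improving actions, and we have no control over which ones are picked. We arrange for these choices to have no lasting effect. A state offers a choice only while the digit it holds is being read. One iteration later, all its digit actions are tied, and it is returned to a fixed "parking" action. It is then given a new digit through a unique improving action.

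### 5.1 Construction

Fix integers $K\ge2$ and $m\ge1$, and set
$$N=K^m,\qquad\delta=\frac1{8N},\qquad C=\frac K\delta,\qquad\kappa=C^{-K}.$$
For $t\ge0$ and $0\le j<m$, let $d_j(t)=\lfloor t/K^j\rfloor\bmod K$. Let the carry $c_j(t)$ be $1$ if $d_l(t)=K-1$ for all $l<j$, and $0$ otherwise. Then $d_j(t+1)=(d_j(t)+c_j(t))\bmod K$.

We encode a digit $a$ by the point $f(a)=(C^{-a},\,1-a/K)$. This encoding allows digits and carries to be recognised by affine tests.

**Lemma 7.** *For $0\le j<m$, $0\le b<K$ and $c\in\{0,1\}$, there is an affine function $\lambda_{jbc}:(\mathbb R^2)^m\to\mathbb R$ with the following property. For every $t$, its value at $(f(d_l(t)))_{l<m}$ is positive if $(b,c)=(d_j(t),c_j(t))$, and negative otherwise.*

*Proof.* The quantity $F_b(a)=C^{b-a}-1+2(a-b)$ is affine in $f(a)$. It is $0$ for $a=b$, and lies in $[1,C^K]$ for every other digit $a$. Hence $\Gamma_j=\sum_{l<j}F_{K-1}(d_l(t))$ is $0$ if $c_j(t)=1$, and lies in $[1,mC^K]$ otherwise. Take
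$$\lambda_{jb1}=\tfrac12-\Gamma_j-F_b(d_j(t)),\qquad\lambda_{jb0}=\Gamma_j-\tfrac12-mC^KF_b(d_j(t)).\qquad□$$

The MDP has three *sides*, indexed by $i$ modulo 3. Side $i$ has a *hub* $h_i$ and a *gate* $g_i$. For each $0\le j<m$, it also has a *store* $p_{ij}$ and two *relays* $x_{ij}$ and $y_{ij}$. There are $9m+6$ states in all.

We specify the maps $Q_{s,a}(v)$ directly, using the name of a state for its coordinate in $v$. Let $\bar v$ be the mean of the $9m+6$ coordinates, and let $\eta>0$ be a small parameter. Define the affine forms
$$z_i=(1-2\eta)h_i+\eta\bar v,\qquad\varphi_i=\frac{1+z_i-h_{i-1}}3,\qquad\psi_i=g_i-h_i,$$
$$\xi_{ij}=z_i-x_{ij},\qquad\zeta_{ij}=z_i-y_{ij},$$
$$L_{ijbc}=\lambda_{jbc}\big((\xi_{i-1,l},\zeta_{i-1,l})_{l<m}\big)-(1-\varphi_{i-1})\big(1+\lambda_{jbc}(0)\big).$$
The actions are as follows, with $0\le a,b<K$ and $c\in\{0,1\}$. In the last two rows, $a=(b+c)\bmod K$, and we say that $(b,c)$ *encodes* $a$.

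| State | Action | $Q$ |
|---|---|---|
| $h_i$ | open | $1+z_{i+1}$ |
| $h_i$ | close | $z_i+\frac1{2N}\big[\sum_jK^j(p_{ij}-z_i)-\kappa z_i/3\big]$ |
| $g_i$ | off | $1+z_{i+1}$ |
| $g_i$ | on | $1+z_i$ |
| $p_{ij}$ | park | $z_i+\kappa\,[\delta+(K-3\delta)\psi_i-K\zeta_{ij}]$ |
| $p_{ij}$ | digit $a$ | $z_i+\kappa\,[a\psi_i-\delta C^a\xi_{ij}]$ |
| $x_{ij}$, $y_{ij}$ | park | $z_i$ |
| $x_{ij}$ | $(b,c)$ | $z_i-C^{-a}\varphi_i+\eta^2L_{ijbc}$ |
| $y_{ij}$ | $(b,c)$ | $z_i-(1-a/K)\varphi_i+\eta^2L_{ijbc}$ |

No state has more than $2K+1$ actions.

**Lemma 8.** *For all sufficiently small $\eta>0$, these maps are realised by an MDP with one additional absorbing state and $\gamma=1-\eta/4$.*

*Proof.* First omit the terms $\eta^2L_{ijbc}$, and regard $z_0,z_1,z_2$ as variables. In each row, the coefficients sum to at most $1$, and the one $z$-variable that occurs has coefficient at least $1/2$. The only negative coefficients are those of $h_i$ in the rows for $p_{ij}$. Their magnitude is at most $\kappa K\le1/16$.

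Now substitute for the $z$-variables, taking $\eta\le1/4$. In the rows for $p_{ij}$, the term $(1-2\eta)h_i$ contributes at least $1/4$ to the coefficient of $h_i$. Thus in every row, each state has coefficient at least $\eta/(2(9m+6))$, and the coefficients sum to at most $1-\eta/2$. Restoring the omitted terms changes them by $O(\eta^2)$.

For small $\eta$, each map therefore has the form $r+\sum_{s'}\alpha_{s'}v(s')$, with $\alpha_{s'}\ge0$ and $\sum_{s'}\alpha_{s'}\le\gamma$. Let the action earn $r$, move to $s'$ with probability $\alpha_{s'}/\gamma$, and otherwise move to an absorbing state with reward zero. □

### 5.2 Runs of Howard's PI

**Definition 9.** *At time $t$, side $t$ is* active, *side $t+1$ is* loading, *and side $t+2$ is* resting. *The set $\Pi_t$ consists of all policies of the following form.*

| Side | Hub | Gate | Store $j$ | Relays $j$ |
|---|---|---|---|---|
| active | close | on | digit $d_j(t)$ | any |
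| loading | open | on | park | encode $d_j(t+1)$ |
| resting | open | off | any | park |

As $t$ increases, each side passes from resting to loading to active, and back to resting.

**Lemma 10.** *Let $0\le t\le N-2$ and $\pi\in\Pi_t$, and evaluate all forms at $V^\pi$.*

*(a) The following identities are exact. On the active side, $\varphi_i=0$. On the resting side, $\varphi_i=\psi_i=\xi_{ij}=\zeta_{ij}=0$.*

*(b) As $\eta\to0$, we have $z_i-h_i\to0$ and the following limits.*

| Side | $h_i$ | $\varphi_i$ | $\psi_i$ | $(\xi_{ij},\zeta_{ij})$ | $(p_{ij}-h_i)/\kappa$ |
|---|---|---|---|---|---|
| active | $3t$ | $0$ | $1$ | $(0,0)$ | $d_j(t)$ |
| loading | $3t+2$ | $1$ | $1$ | $f(d_j(t+1))$ | $d_j(t+1)-2\delta$ |
| resting | $3t+1$ | $0$ | $0$ | $(0,0)$ | $\delta$ if parked, else $0$ |

*Proof.* (a) If side $i$ is active or resting, hub $h_{i-1}$ is open, so $h_{i-1}=1+z_i$. On the resting side, the hub and the gate both equal $1+z_{i+1}$, and the relays equal $z_i$.

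(b) Set $\eta=0$ in the linear equations for $V^\pi$, so that $z_i=h_i$. By the first paragraph of the proof of Lemma 8, the coefficient matrix is non-negative with row sums at most $1$. Every state has a positive coefficient on some hub. The open hubs lead to the active hub, whose row sums to $1-\kappa/(6N)<1$. The system is therefore non-singular, and its solution is the limit of $V^\pi$.

It remains to check that the table solves this system.

- The hub values give the stated $\varphi_i$, and the two open hubs satisfy $h_i=1+h_{i+1}$.
- The closed hub requires $\sum_jK^j\kappa\,d_j(t)=\kappa h_i/3$, which holds for $h_i=3t$.
- A gate that is on has $\psi_i=1$, and the resting gate has $\psi_i=0$.
- Relays that encode $a$ have $(\xi_{ij},\zeta_{ij})=\varphi_if(a)$. When $\varphi_i=0$, all relay actions give $(0,0)$.
- For an active store, the bracket in its action equals $d_j(t)$. For a resting store, it equals $\delta$ or $0$. For a loading store, with $d=d_j(t+1)$, it equals $\delta+(K-3\delta)-(K-d)=d-2\delta$. □

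**Lemma 11.** *For all sufficiently small $\eta>0$, if $0\le t\le N-2$ and $\pi\in\Pi_t$, then $\emptyset\ne H(\pi)\subseteq\Pi_{t+1}$.*

*Proof.* There are finitely many policies and actions. We may thus assume that every quantity below with a non-zero limit has the sign of that limit. We show that each side acquires the form required for its next role.

*Active side.* The gain of "open" tends to $3$, and that of "off" to $2$. The hub and the gate therefore switch, and $H(\pi)\ne\emptyset$. The stores may do anything, since resting stores are unconstrained.

For the relays, note that side $i-1$ is resting. Lemma 10(a) gives $\varphi_i=0$ and $L_{ijbc}=-1$ exactly. Hence every action $(b,c)$ has $Q=z_i-\eta^2$, whereas "park" has $Q=z_i$. A parked relay is not improvable, and at any other relay "park" is the only improving action.

*Loading side.* Since $\sum_jK^j<N$, the gain of "close" tends to
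$$\frac{\kappa}{2N}\Big[t+1-2\delta\sum_jK^j-\frac{3t+2}3\Big]\ge\frac\kappa{2N}\Big[\frac13-\frac14\Big]>0,$$
so the hub closes. The gain of "off" tends to $-1$, so the gate stays on. The relays may do anything, since active relays are unconstrained.

At store $j$, with $d=d_j(t+1)$, the gain of digit $a$ tends to
$$\kappa\,[\,a-d+2\delta-\delta C^{a-d}\,].$$
For $a=d$, the bracket equals $\delta$. For $a<d$, it is below $-1+2\delta$. For $a>d$, it is at most $K-1+2\delta-\delta C=-1+2\delta$. Hence digit $d$ is the only improving action.

*Resting side.* The gain of "close" tends to at most $\frac\kappa{2N}[\delta N-\frac13]<0$, so the hub stays open. The gain of "on" tends to $1$, so the gate switches.

By Lemma 10(a), every digit action of a store has $Q=z_i$ exactly, whereas "park" has $Q=z_i+\kappa\delta$. A parked store is not improvable, and at any other store "park" is the only improving action.

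Finally, the relays are parked and $\varphi_i=0$, so the gain of $(b,c)$ is exactly $\eta^2L_{ijbc}$. Side $i-1$ is loading, so
$$L_{ijbc}\to\lambda_{jbc}\big((f(d_l(t+1)))_{l<m}\big).$$
By Lemma 7, the only improving action is $(d_j(t+1),c_j(t+1))$, which encodes $d_j(t+2)$. □

**Theorem 12.** *For all $n\ge16$ and $k\ge5$, there are an $n$-state, $k$-action discounted MDP and an initial policy from which every run of HPI, with strictly improving switches, takes at least*
$$\left\lfloor\frac{k-1}2\right\rfloor^{\lfloor(n-7)/9\rfloor}-1$$
*iterations. In particular, HPI-R takes at least this many with probability 1. The MDP can be described with $\operatorname{poly}(n,k)$ bits.*

*Proof.* Take $K=\lfloor(k-1)/2\rfloor$ and $m=\lfloor(n-7)/9\rfloor$. Bring the number of states up to $n$ with absorbing states of reward zero. Bring the number of actions at the other states up to $k$ with actions that have $Q\equiv-1$. These never improve on a policy in $\Pi_0,\dots,\Pi_{N-2}$ for small $\eta$, since all the limiting values in Lemma 10 are non-negative.

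By Lemma 11, every run that starts in $\Pi_0$ passes through $\Pi_1,\dots,\Pi_{N-1}$, and so takes at least $N-1$ iterations.

For the description length, we require only that certain coefficients and gains have the signs that they take for small $\eta>0$. By Cramer's rule, each is a ratio of polynomials in $\eta$ of degree $O(n)$, with rational coefficients of $\operatorname{poly}(n,k)$ bits. Cauchy's bound on the non-zero roots of a polynomial shows that $\eta=2^{-\operatorname{poly}(n,k)}$ suffices. □

The bound survives perturbation for implementations that ignore gains below a tolerance $\theta$. Fix $\theta>0$ below half the smallest positive gain of any policy in $\Pi_0,\dots,\Pi_{N-2}$. A sufficiently small perturbation of the MDP moves every gain by less than $\theta$. At these policies, the actions with gain above $\theta$ are then exactly the former improving actions.

We also obtain a weaker consequence for RPI-UIP. Even with a fixed number of states, its complexity need not be polylogarithmic in $k$.

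**Corollary 13.** *For each fixed $m\ge1$, there are MDPs with $n=9m+7$ states and $k$ actions on which RPI-UIP, with strictly improving switches, takes $\Omega(k^{m/(m+1)})$ expected iterations.*

*Proof.* For large $k$, choose the largest $K$ with $(2K+1)\cdot2nK^m\le k$. Replace each action in the construction by $2nN$ identical copies, and pad as before. Lemma 11 continues to hold, with copies identified.

Every improvable state now has at least $2nN$ improving actions. Taking the product over improvable states,
$$\frac{|H(\pi)|}{|I(\pi)|}\ge\prod_s\frac{|T^\pi(s)|}{|T^\pi(s)|+1}\ge1-\frac1{2N}.$$
With probability at least $1/2$, RPI-UIP therefore follows a run of HPI for $N-1$ iterations. □

## 6 Lower Bound for Monotone Dynamic Programs

The MDPs above spend nine states on each digit. Without linearity, two states per digit suffice, which matches Theorem 6. We first show that the condition in Lemma 2 is enough to realise a prescribed sequence of tied and improving actions.

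**Lemma 14.** *For $0\le t\le\tau$, let $u_t\in\mathbb R^S$, and let $E_t(s),T_t(s)\subseteq A$ be disjoint for each $s$. Suppose that whenever $t<t'$ and $s$ maximises $u_{t'}-u_t$,*
$$E_{t'}(s)\cup T_{t'}(s)\subseteq T_t(s).\tag{2}$$
*Then there is a monotone dynamic program in which, for each $t$, every policy $\pi\in\prod_sE_t(s)$ has $T^\pi=T_t$.*

*Proof.* Let $v_t=u_t+Mt\mathbf 1$ and $q_t(s,a)=v_t(s)+\theta\alpha_t(s,a)$, where
$$\alpha_t(s,a)=\begin{cases}\tau+1-t&\text{if }a\in T_t(s),\\0&\text{if }a\in E_t(s),\\-1-t&\text{otherwise.}\end{cases}$$
We claim that for small $\theta>0$ and large $M$, all $t<t'$ satisfy
$$0\le q_{t'}(s,a)-q_t(s,a)<\operatorname{rise}(v_t,v_{t'}).$$
The left inequality holds for large $M$. If $s$ does not maximise $u_{t'}-u_t$, the right one holds for small $\theta$. If it does, (2) implies that $a\in T_t(s)$ or $a\notin E_{t'}(s)\cup T_{t'}(s)$. In both cases $\alpha_{t'}(s,a)<\alpha_t(s,a)$, which proves the claim.

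By finiteness, there is a $\gamma\in[0,1)$ such that $q_{t'}(s,a)-q_t(s,a)\le\gamma\operatorname{rise}(v_t,v_{t'})$ for all $t$ and $t'$, in either order. Following McShane's [1934] extension formula, define
$$Q_{s,a}(v)=\min_t\big[q_t(s,a)+\gamma\operatorname{rise}(v_t,v)\big].$$
These maps satisfy (1), since rise obeys the triangle inequality, and $Q_{s,a}(v_t)=q_t(s,a)$. Every $\pi\in\prod_sE_t(s)$ thus has $V^\pi=v_t$ and $G^\pi=\theta\alpha_t$. □

Let $k\ge16$ and $m\ge1$, and set $K=\lfloor k/8\rfloor$, $\ell=48K$ and $\tau=\ell(K^m-1)$. We use a counter with real-valued digits $D_0(t),\dots,D_{m-1}(t)$ that move gradually.

The interval $[0,\tau]$ is divided into *rounds* $[c\ell,(c+1)\ell]$, and $D_j(c\ell)=8d_j(c)$. The *level* of round $c$ is the least $j$ with $d_j(c)<K-1$. In a round of level $j$, the digit $D_j$ rises by $4$ in the first third and by $4$ in the last third. In the middle third, $D_0,\dots,D_{j-1}$ fall to $0$. Each movement has constant speed, and the digits are otherwise stationary, including outside $[0,\tau]$. It follows that
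$$0\le D_j(t)\le k-8,\qquad|D_j(t+1)-D_j(t)|\le\tfrac12.\tag{3}$$

**Lemma 15.** *If $[t,t']\subseteq[0,\tau]$ and $t'-t\ge2\ell/3$, then $D_j(t')-D_j(t)\ge4$ for some $j$.*

*Proof.* The interval $[t,t']$ meets the closed middle third of some round. Among such rounds, take one of highest level, $j$. Since $D_j$ falls only in the middle thirds of rounds of higher level, it does not fall during $[t,t']$.

The interval either contains an outer third of the chosen round, or lies within that round. In both cases, it overlaps the two outer thirds for a total length of at least $\ell/3$. Over this length, $D_j$ rises by at least $4$. □

Our states are $2m$ *registers* $r_{ij}$, for $i\in\{0,1\}$ and $0\le j<m$, and $\ell$ *markers*, numbered $0,\dots,\ell-1$. At an integer time $t$, register $r_{ij}$ is *read* if $t\equiv i\pmod2$, and is *written* otherwise. Marker $b$ has *age* $(t-b)\bmod\ell$. With $a_j(t)=\lfloor D_j(t)\rfloor$, we prescribe the following.

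| State at time $t$ | $u_t$ | $E_t$ | $T_t$ |
|---|---|---|---|
| $r_{ij}$, read | $D_j(t)$ | $\{a_j(t)\}$ | $\{a: a\ge a_j(t)+2\}$ |
| $r_{ij}$, written | $4k+(1-\frac1k)D_j(t)$ | $\{a:a\ge a_j(t-1)+2\}$ | $\{a_j(t+1)\}$ |
| marker, age $0$ | $0$ | $\{1\}$ | $\{0\}$ |
| marker, age $1,\dots,\ell-2$ | $6k$ | $\{0\}$ | $\emptyset$ |
| marker, age $\ell-1$ | $3k$ | $\{0\}$ | $\{1\}$ |

By (3), the sets for the registers are non-empty. Also $a_j(t+1)\le a_j(t-1)+1$, so $E_t$ and $T_t$ are disjoint.

**Lemma 16.** *These data satisfy the hypothesis of Lemma 14.*

*Proof.* Let $t<t'$, and write $\rho=(t'-t)\bmod\ell$ and $\Delta_j=D_j(t')-D_j(t)$. We identify the maximisers of $u_{t'}-u_t$.

Suppose $1\le\rho\le\ell-2$. The marker of age $0$ at time $t$ increases by $6k$. The other markers increase by at most $3k$, and the registers by less than $5k$. At this unique maximiser, both sides of (2) equal $\{0\}$.

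In the two remaining cases, $t'-t\ge\ell-1$, so $\max_j\Delta_j\ge4$ by Lemma 15.

- If $\rho=0$, the markers do not change. Since $\ell$ is even, the registers read at time $t$ increase by $\Delta_j$, and the others by $(1-1/k)\Delta_j$.
- If $\rho=\ell-1$, the markers increase by at most $3k$, and the registers written at time $t$ decrease. Those read at time $t$ increase by $4k+\Delta_j-D_j(t')/k$, where $0\le D_j(t')/k<1$.

In both cases, every maximiser is a register $r_{ij}$ that is read at time $t$ and has $\Delta_j>3$. By the table and (3), each $a\in E_{t'}(r_{ij})\cup T_{t'}(r_{ij})$ satisfies
$$a>D_j(t')-\tfrac32>a_j(t)+1.$$
Hence $a\in T_t(r_{ij})$. □

**Theorem 17.** *For all $k\ge16$ and $n\ge6k+2$, there are an $n$-state, $k$-action monotone dynamic program and an initial policy from which every run of HPI, with strictly improving switches, takes at least $\lfloor k/8\rfloor^{\lfloor n/2\rfloor-3k}$ iterations.*

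*Proof.* Take $m=\lfloor n/2\rfloor-3k$, so that $2m+\ell\le n$. Apply Lemmas 14 and 16, and pad with isolated states that have $Q\equiv0$.

Every policy in $\prod_sE_t(s)$ is non-optimal, since its registers are improvable. For $t<\tau$, the table shows that $E_{t+1}(s)=T_t(s)$ if $T_t(s)\neq\emptyset$, and $E_{t+1}(s)=E_t(s)$ otherwise. Every iteration of HPI therefore leads from $\prod_sE_t(s)$ into $\prod_sE_{t+1}(s)$. A run that starts in $\prod_sE_0(s)$ takes at least $\tau\ge K^m$ iterations. □

## 7 Conclusion

With strictly improving switches, the logarithm in the bound $(O(\sqrt{k\log k}))^n$ can be removed, but the polynomial dependence of the base on $k$ cannot be removed for HPI. On monotone dynamic programs, for each $k\ge16$, the worst case of HPI-R grows with $n$ at a rate between $\sqrt{\lfloor k/8\rfloor}$ and $\sqrt{8k}$ per state. Any argument that obtains a base of $o(\sqrt k)$ for MDPs must therefore use more than monotonicity and contraction. No argument, and no rule for selecting among improving actions, can obtain $o(k^{1/9})$.

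We have not determined the exponent for MDPs, which lies between $1/9$ and $1/2$. For RPI-UIP, our lower bound is only close to linear in $k$. Finally, our lower bounds do not cover the versions of Taraviya and Kalyanakrishnan that also sample tied actions, since "park" would no longer be the only available switch. Theorem 12 does show that any improvement of their bound for HPI to a base of $k^{o(1)}$ must make use of those zero-gain switches.

## References

[Ashutosh *et al.*, 2020] Kumar Ashutosh, Sarthak Consul, Bhishma Dedhia, Parthasarathi Khirwadkar, Sahil Shah, and Shivaram Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. In *Proc. CDC*, 2020. arXiv:2009.07842.

[Denardo, 1967] Eric V. Denardo. Contraction mappings in the theory underlying dynamic programming. *SIAM Review*, 9(2):165–177, 1967.

[Fearnley, 2010] John Fearnley. Exponential lower bounds for policy iteration. In *Proc. ICALP*, pages 551–562, 2010.

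[Friedmann, 2009] Oliver Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *Proc. LICS*, 2009.

[Friedmann *et al.*, 2011] Oliver Friedmann, Thomas Dueholm Hansen, and Uri Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proc. STOC*, 2011.

[Gärtner *et al.*, 2008] Bernd Gärtner, Walter D. Morris Jr., and Leo Rüst. Unique sink orientations of grids. *Algorithmica*, 51(2):200–235, 2008.

[Hollanders *et al.*, 2012] Romain Hollanders, Jean-Charles Delvenne, and Raphaël M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. In *Proc. CDC*, pages 5997–6002, 2012.

[Howard, 1960] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalyanakrishnan *et al.*, 2016] Shivaram Kalyanakrishnan, Neeldhara Misra, and Aditya Gopalan. Randomised procedures for initialising and switching actions in policy iteration. In *Proc. AAAI*, 2016.

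[Mansour and Singh, 1999] Yishay Mansour and Satinder Singh. On the complexity of policy iteration. In *Proc. UAI*, pages 401–408, 1999.

[McShane, 1934] Edward J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40(12):837–842, 1934.

[Puterman, 1994] Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Taraviya and Kalyanakrishnan, 2019] Meet Taraviya and Shivaram Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proc. UAI*, 2019.

[Zhong and Ye, 2026] Han Zhong and Yinyu Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
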